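# DOES THE RANK BOTTLENECK SURVIVE RETRAINING?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A rank-$k$ spectral prior on an $n$-node graph is known to move the output of any node-wise decoder by $O(k/n)$ in average total variation, but only while the weights are frozen. We determine what happens when the model is trained from scratch under each prior. Consider $T$ steps with bounded per-node gradients and Gaussian gradient noise of scale $\sigma\ge0$. Over all architectures and optimisers, the worst-case distance at fixed damping and latent width has order
$$\min\Big\{1,\ \frac kn+\sqrt T\Big(\frac{k}{n\sigma}+\frac1{n\sigma^2}\Big)\Big\}.$$
Our full bounds match up to absolute constants in the damping and the width as well. The case $T=0$ sharpens the frozen-weight theorem, and the case $\sigma=0$ shows that one noiseless step can destroy the bottleneck. We also prove that cross-node correlation of any rank affects noisy training only at order $1/n$, and that the $k/n$ rate extends to pairwise objectives and local decoders but not to arbitrary stable objectives.

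## 1 INTRODUCTION

A stochastic node classifier can make its latent noise follow the graph, and one would like to know when this choice matters. Anonymous (2026) gives a certificate that holds for every node-wise decoder. Suppose each of $d$ noise channels has covariance $I-W$, where $W$ is positive semidefinite with rank $k$ and norm $\rho<1$. Their Theorem 6.2 bounds the total variation between the outputs under this prior and under isotropic noise, averaged over nodes, by
$$\sqrt{\frac{d}{8(1-\rho)}}\ \frac{\operatorname{tr}W}{n}\ \le\ \rho\sqrt{\frac{d}{8(1-\rho)}}\ \frac kn. \tag{1}$$

However, Eq. (1) compares two priors at the same weights, whereas an ablation trains one model under each. The gap cannot be closed by iterating the bound. Even under a separable loss, a gradient pools all $n$ latent rows, so its law depends on the correlations that no single node sees. The weights then carry this information to every prediction. The local-decoder extension in that work (Proposition C.4) loses all decay in $n$ once every prediction reads every row, and retraining is studied there only by experiment.

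We resolve the retrained problem for learners that observe bounded gradients through Gaussian noise of any scale, including zero. The architecture, parameter count and optimiser are unrestricted, and we assume neither smoothness nor convexity. The prior reaches the weights through two channels. Its marginal variances shift the mean gradient, at a cost of $k/(n\sigma)$ per step. Its correlations alter the gradient's fluctuations, at a cost of $1/(n\sigma^2)$ per step. Both costs accumulate as $\sqrt T$, and both are attained by spectral priors of explicit graphs.

We also compare arbitrary nondegenerate Gaussian priors under non-separable objectives. The main step bounds how much of a quadratic Gaussian score survives in a noisy gradient. We resample two latent rows at once and absorb the two resulting shifts into independent halves of the gradient noise. The correlations then enter through an operator norm, which does not grow with the rank.

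We make three contributions. We find the worst-case effect of a low-rank prior after retraining, up to absolute constants in all six parameters (Theorem 3.1). We quantify the failure of equal-marginal invariance under training, at every rank (Corollary 4.2). Finally, we give a condition on non-separable objectives that preserves the $k/n$ rate, and show that without it the rate becomes $\sqrt{k/n}$ (Corollary 4.3).

## 2 Related Work

**Marginals of Weakly Dependent Laws.** The closest result is Eq. (1), whose $k/n$ rate Anonymous (2026) shows to be optimal at fixed $\rho$ and $d$. Proposition 6.1 of that work proves that priors with equal row marginals share expected gradients, and notes that their gradient covariances may differ. Devroye et al. (2018) determine the total variation between centred Gaussians up to constants. Lacker (2021) obtains sharp rates of approximate independence for mean-field systems, and Arnese & Lacker (2026) treat typical marginals of non-exchangeable laws, including Gaussians. These approximate-independence results concern a small subset of the coordinates. Our learner makes repeated, adaptive measurements of all of them.

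**Limits of Noisy Gradient Methods.** Bounded gradients with Gaussian noise form the standard model of private training (Abadi et al., 2016) and of lower bounds for gradient descent (Abbe & Sandon, 2020; Abbe & Boix-Adserà, 2022). From the latter we take the plan of comparing two runs step by step. Charging each step the distance between two independently drawn gradients would leave a term $\sqrt{T/n}/\sigma$, which misses the $1/n$ rate. The gain available from Gaussian smoothing when means agree is known (Chen & Niles-Weed, 2022), and we use it for strongly damped priors.

**Scores and Second Differences.** Bounding the correlation between an output and a score by resampling one observation is the idea behind score attacks (Cai et al., 2023). Here the perturbation couples the observations, so the score is a quadratic form across them and pairs must be resampled. We measure non-separability by mixed second differences, as Maurer (2019) does for concentration inequalities.

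## 3 What a Retrained Decoder Can See

### 3.1 Priors and Learners

For a positive semidefinite $n\times n$ matrix $\Sigma$, let $P_\Sigma$ be the law of $N\in\mathbb R^{n\times d}$ with independent $\mathcal N(0,\Sigma)$ columns. Write $\boldsymbol n_v$ for row $v$ of $N$. A *$(k,\rho)$-prior* has
$$\Sigma=I-W,\qquad \operatorname{rank}W\le k,\qquad 0\preceq W\preceq\rho I,\qquad 0<\rho\le1 .$$
The *spectral prior* of a graph is the case $W=U_k\operatorname{diag}(w)U_k^\top$ with $w_i=\beta\lambda_i/(1+\beta\lambda_i)$ and $\beta>0$. Here $\lambda_1,\dots,\lambda_k$ are the smallest positive eigenvalues of the normalised Laplacian, and $U_k$ holds orthonormal eigenvectors. The prior stays fixed during a run.

A *learner* starts from a random seed $\zeta$, which contains its initialisation, dropout masks and batch choices. At steps $t=1,\dots,T$ it observes
$$Y_t=G_t(N_t)+\sigma\xi_t\in\mathbb R^p,\qquad N_t\sim P_\Sigma,\quad \xi_t\sim\mathcal N(0,I_p), \tag{2}$$
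where all draws are independent. The map $G_t$ is chosen measurably from $(\zeta,Y_1,\dots,Y_{t-1})$, and $p$ is arbitrary. The learner is *separable* if every such map has the form
$$G_t(N)=\frac1n\sum_{v=1}^n g_{t,v}(\boldsymbol n_v),\qquad \|g_{t,v}\|\le1. \tag{3}$$
A node-wise model with a sum of per-node losses and per-node gradient clipping has this form. Unlabelled nodes contribute zero, and another clipping radius only rescales $\sigma$.

The *transcript* $\Theta=(\zeta,Y_1,\dots,Y_T)$ has law $\Pi_\Sigma$. It determines all iterates of SGD, Adam or any other optimiser fed with Eq. (2). The output at $v$ is $F_v(\Theta,\boldsymbol n_v)$ for a measurable $F_v$ and a fresh draw $N\sim P_\Sigma$, and we call its law $\mu_v^\Sigma$. Thus $\mu_v^\Sigma$ and $\mu_v^I$ describe one pipeline, trained and evaluated under two different priors.

We write $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$ and use the Hellinger distance $\mathrm H(P,Q)=\big(\int(\sqrt{dP}-\sqrt{dQ})^2\big)^{1/2}$, which dominates it. For matrices, $\|\cdot\|$ is the operator norm.

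### 3.2 The Sharp Rate

**Theorem 3.1** (Rank bottleneck under retraining)**.** *Let $T\ge0$ and $\sigma\ge0$, and set*
$$\delta=\min\Big\{1,\frac{\rho\sqrt d\,k}{n}\Big\},\qquad \varepsilon=\frac1{n\sigma^2},\qquad h=\min\Big\{\rho\sqrt{kd},\ \frac\delta\sigma+\rho\min\{\varepsilon,\sqrt\varepsilon\}\Big\},$$
*with $\varepsilon=\infty$ and $h=\rho\sqrt{kd}$ when $\sigma=0$.*

*(a) Every $(k,\rho)$-prior and every separable learner satisfy*
$$\mathrm H(\Pi_\Sigma,\Pi_I)\le256\sqrt T\,h, \tag{4}$$
$$\frac1n\sum_{v=1}^n\mathrm{TV}(\mu_v^\Sigma,\mu_v^I)\le\delta+256\sqrt T\,h. \tag{5}$$
*The first term on the right of Eq. (5) may be replaced by $\dfrac{\sqrt{\max\{d,2\}/2}}{2-\rho}\,\dfrac{\operatorname{tr}W}{n}$.*

*(b) There is an absolute constant $c>0$ with the following property. For all $d,T,\sigma$, all $\rho<1$ and all $1\le k\le n/6$, there are an $n$-node graph, a rank-$k$ spectral prior on it with $\max_i w_i=\rho$, and a separable learner such that*
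$$\frac1n\sum_{v=1}^n\mathrm{TV}(\mu_v^\Sigma,\mu_v^I)\ge c\min\{1,\ \delta+\sqrt T\,h\}. \tag{6}$$

Appendix B proves the upper bounds of this paper, and Appendix C proves the lower bounds.

**Frozen Weights.** At $T=0$ and $d\ge2$, part (a) strictly improves Eq. (1), because $(1-\rho/2)^2>1-\rho$. It stays finite at $\rho=1$, where Eq. (1) diverges. Part (b) identifies $\delta$ as the correct joint dependence on $\rho,d,k$ and $n$.

**Noisy Training.** At fixed $\rho$ and $d$, the theorem gives the rate in the abstract. For $T\ge1$, the worst-case effect of the prior vanishes if and only if
$$\frac kn\to0\qquad\text{and}\qquad \sigma\gg\max\Big\{\frac{k\sqrt T}{n},\ \frac{T^{1/4}}{\sqrt n}\Big\}.$$
At constant noise, order $(n/k)^2$ steps are necessary and sufficient for some learner to detect the prior in the worst case. Eq. (4) covers the whole weight trajectory. It therefore also covers the joint law of all predictions made with the evaluation draw set to zero, and any ranking statistic computed from them, such as AUROC.

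**Noiseless Training.** At $\sigma=0$ and $T\ge1$, the rate is $\min\{1,\rho\sqrt{Tkd}\}$, with no decay in $n$. One gradient step under a rank-one prior can already change every output law by order $\rho$. Node-wise decoding and separability alone thus cannot extend Eq. (1) to retrained models.

## 4 Which Premises Can Be Removed?

### 4.1 A Comparison for General Gaussian Priors

Given $x,x'\in\mathbb R^{n\times d}$, let $x^u$ and $x^{uv}$ denote $x$ with the indicated rows taken from $x'$. A map $G$ has *difference bounds* $c_{uv}=c_{vu}$ if, for all $x,x'$ and all $u\ne v$,
$$\|G(x^u)-G(x)\|\le c_{uu},\qquad \|G(x^{uv})-G(x^u)-G(x^v)+G(x)\|\le c_{uv}.$$
A learner has these bounds if all its maps $G_t$ do. For a separable learner we take $c_{uu}=2/n$ and $c_{uv}=0$ for $u\ne v$.

**Theorem 4.1** (Comparison of training runs)**.** *Let $\Sigma_0,\Sigma_1\succeq\gamma I$ with $\gamma>0$. Put $D=\Sigma_1-\Sigma_0$, and let $D^\circ$ be its off-diagonal part. Suppose that $\sigma>0$ and that the learner has difference bounds $c_{uv}\le\sigma$ for all $u,v$. With $\nu^2=\sigma^{-2}\sum_u c_{uu}^2$,*
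$$\mathrm H(\Pi_{\Sigma_0},\Pi_{\Sigma_1})\le\frac{\sqrt T}{\gamma}\Big(\frac{\sqrt d}{2\sigma}\sum_{u,v}|D_{uv}|\,c_{uv}+2\|D^\circ\|\,\nu^2\Big). \tag{7}$$
*For a separable learner, $2\|D^\circ\|\nu^2$ may be replaced by $\|D^\circ\|\nu/2$. If only the first differences are controlled, with $c_{uu}\le\sigma$, then*
$$\mathrm H(\Pi_{\Sigma_0},\Pi_{\Sigma_1})\le\frac{\sqrt{Td}}{\gamma}\,\|D\|_F\,\nu. \tag{8}$$

### 4.2 Full-Rank Priors

The priors $P_\Sigma$ and $P_{\operatorname{diag}\Sigma}$ have equal row marginals, so a frozen node-wise decoder cannot separate them. A learner can, but only at order $1/n$.

**Corollary 4.2** (Correlation shape under retraining)**.** *Let $(1-\rho)I\preceq\Sigma\preceq I$ with $\rho<1$ and no restriction on the rank of $I-\Sigma$. For every separable learner with $\sigma\ge2/n$,*
$$\max_v\mathrm{TV}(\mu_v^\Sigma,\mu_v^{\operatorname{diag}\Sigma})\le\mathrm H(\Pi_\Sigma,\Pi_{\operatorname{diag}\Sigma})\le\frac{8\rho}{1-\rho}\,\frac{\sqrt T}{n\sigma^2}. \tag{9}$$
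*For $n\ge6$, $\rho\le1/2$ and $\sigma\ge n^{-1/2}$, some spectral prior and separable learner make the left side at least $c\min\{1,\rho\sqrt T/(n\sigma^2)\}$, with $c>0$ absolute.*

The bound does not depend on $d$. Every spectral prior, including the full Gaussian Markov random field, has $\rho/(1-\rho)\le2\beta$, since normalised Laplacian eigenvalues are at most two.

### 4.3 Non-Separable Objectives

**Corollary 4.3** (The cost of interaction)**.** *Consider a $(k,\rho)$-prior with $\rho<1$.*

*(a) If $\sum_v c_{uv}\le\Gamma/n\le\sigma$ for every $u$, then*
$$\mathrm H(\Pi_\Sigma,\Pi_I)\le\frac{\rho\sqrt T}{1-\rho}\Big(\frac{\Gamma\sqrt d\,k}{2n\sigma}+\frac{2\Gamma^2}{n\sigma^2}\Big).$$

*(b) If only $c_{uu}\le2/n\le\sigma$ is assumed, then*
$$\mathrm H(\Pi_\Sigma,\Pi_I)\le\frac{2\rho}{(1-\rho)\sigma}\sqrt{\frac{Tdk}{n}}.$$
*For $d=1$, $\rho=1/2$, $k\le n/6$ and $\sigma\ge n^{-1/2}$, some spectral prior and some such learner have $\mathrm{TV}(\Pi_\Sigma,\Pi_I)\ge c\min\{1,\sigma^{-1}\sqrt{Tk/n}\}$, with $c>0$ absolute.*

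Part (a) covers pairwise losses and decoders that mix neighbouring latents. Suppose $G_t$ is $1/n$ times a sum of terms of norm at most one. Let each term read a fixed set of at most $b$ rows, and let each row enter at most $\kappa$ terms. We may take $c_{uv}$ to be $4/n$ times the number of terms that read both $u$ and $v$, which gives $\Gamma=4b\kappa$. If the final predictions also read fixed sets of rows, with each row entering at most $\kappa'$ of them, their average total variation is at most $\mathrm H(\Pi_\Sigma,\Pi_I)+\kappa'\rho\sqrt d\,k/n$ (Appendix B.3).

## 5 Conclusion

We have determined when the rank bottleneck survives retraining. It persists under sufficient gradient noise for every architecture and optimiser, and it can fail after a single noiseless step. These are worst-case statements, and our lower bounds use learners built to detect the prior. The experiments of Anonymous (2026) report no added gradient noise and mostly train $\beta$, so our upper bounds do not certify those runs. Theorem 3.1(b) shows that a certificate for noiseless runs that decays with $n$ must use further properties of the graph, the model or the optimiser.

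# APPENDIX

## A Preliminary Estimates

We use the following standard facts. The distance $\mathrm H$ is a metric that contracts under Markov kernels, and $\mathrm H^2$ is jointly convex. It satisfies $\mathrm{TV}\le\mathrm H\le\sqrt2$ and $\mathrm H^2\le\chi^2$. The affinity $\mathcal A=\int\sqrt{dP\,dQ}=1-\mathrm H^2/2$ satisfies $\mathrm{TV}^2\le1-\mathcal A^2$. When applied to random variables, $\mathrm H$ refers to their laws.

Two Gaussians with covariance $\sigma^2I$ and means at distance $r$ have affinity $e^{-r^2/(8\sigma^2)}$. By convexity, if $\|X-X'\|\le r$ almost surely and $\xi$ is an independent standard Gaussian, then
$$\mathrm H(X+\sigma\xi,\ X'+\sigma\xi)\le\frac r{2\sigma}. \tag{10}$$

**Lemma A.1** (Damped Gaussians)**.** *For a matrix $0\preceq A\preceq\rho I$ of any size, with $\rho\le1$,*
$$\mathrm{TV}(P_{I-A},P_I)\le\frac{\sqrt{\max\{d,2\}/2}}{2-\rho}\|A\|_F\le\sqrt d\,\|A\|_F,\qquad \mathrm H(P_{I-A},P_I)\le\sqrt{2d}\,\|A\|_F.$$

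*Proof.* Let $\alpha_i$ be the eigenvalues of $A$, and put $x_i=\alpha_i/(2-\alpha_i)\le\alpha_i/(2-\rho)$. The affinity of $\mathcal N(0,1-\alpha_i)$ and $\mathcal N(0,1)$ is $(1-x_i^2)^{1/4}$. Affinities multiply over independent coordinates, so
$$1-\mathcal A^2=1-\prod_i(1-x_i^2)^{d/2}\le\max\{1,d/2\}\sum_ix_i^2.$$
Now use $\mathrm{TV}^2\le1-\mathcal A^2$ and $\mathrm H^2\le2(1-\mathcal A^2)$. □

**Lemma A.2** (Concentration of node sums)**.** *Let $\Sigma\preceq I$ be an $m\times m$ covariance with diagonal entries at least $1/2$, and let $N\sim P_\Sigma$. For measurable $f_v:\mathbb R^d\to\mathbb R^p$ with $\|f_v\|\le1$, the sum $X=\sum_v(f_v(\boldsymbol n_v)-\mathbb Ef_v(\boldsymbol n_v))$ satisfies*
$$\mathbb E\exp\big(\|X\|^2/(64m)\big)\le2.$$
*In particular, $(\mathbb E\|X\|^8)^{1/8}\le C\sqrt m$ for an absolute constant $C$.*

*Proof.* We use two published inequalities.

- If $\Sigma\preceq2\operatorname{diag}\Sigma$, as holds here, then $\mathbb E\prod_v\psi_v(\boldsymbol n_v)\le\prod_v(\mathbb E\psi_v(\boldsymbol n_v)^2)^{1/2}$ for all nonnegative measurable $\psi_v$ (Chen et al., 2015, Theorem 1(i)).
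- A sum $\tilde X$ of $m$ independent centred Euclidean vectors of norm at most $2$ satisfies $\Pr(\|\tilde X\|\ge x)\le2e^{-x^2/(8m)}$ (Pinelis, 1994, Theorem 3.5).

Let $\tilde X$ be the version of $X$ with independent summands. The first inequality gives $\mathbb Ee^{\langle y,X\rangle}\le(\mathbb Ee^{2\langle y,\tilde X\rangle})^{1/2}$ for every $y$. Averaging over $y\sim\mathcal N(0,2tI_p)$ and applying Jensen's inequality yields
$$\mathbb Ee^{t\|X\|^2}\le\big(\mathbb Ee^{4t\|\tilde X\|^2}\big)^{1/2}.$$
At $t=1/(64m)$, the second inequality bounds the last expectation by $1+\int_0^\infty2e^{x}e^{-2x}\,dx=3$. □

**Lemma A.3** (From one step to predictions)**.** *Suppose that, for every history, the conditional laws of $Y_t$ under two priors are within Hellinger distance $\eta$. Then the transcript laws are within Hellinger distance $\sqrt T\eta$. Moreover, the total variation between the outputs at a node is at most that between the transcripts plus that between the evaluation rows the node reads.*

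*Proof.* We may assume $\eta\le\sqrt2$. The seed has the same law in both runs. Integrating out $Y_T,\dots,Y_1$ in turn shows that the transcripts have affinity at least $(1-\eta^2/2)^T\ge1-T\eta^2/2$. The second claim holds because the evaluation draw is independent of the transcript and total variation is subadditive on products. □

## B Upper Bounds

### B.1 How Much of a Quadratic Score Survives

Let $Z\in\mathbb R^{n\times d}$ be standard Gaussian with rows $z_u$. For a symmetric matrix $D$, define
$$S(Z)=\sum_uD_{uu}(\|z_u\|^2-d)+S^\circ(Z),\qquad S^\circ(Z)=\sum_{u\ne v}D_{uv}\langle z_u,z_v\rangle.$$

**Lemma B.1** (Score contraction)**.** *Let $G$ have difference bounds with $c_{uu}\le1$, and set $\nu^2=\sum_uc_{uu}^2$. Let $Y=G(Z)+\xi$ with $\xi$ an independent standard Gaussian. Then every bounded measurable $r$ satisfies*
$$|\mathbb E[r(Y)S(Z)]|\le K\,(\mathbb E\,r(Y)^2)^{1/2}$$
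*for each of the following values of $K$:*

1. *$K=2\sqrt d\sum_{u,v}|D_{uv}|c_{uv}+8\|D^\circ\|\nu^2$, if all $c_{uv}\le1$;*
2. *$K=2\sqrt d\sum_u|D_{uu}|c_{uu}+2\|D^\circ\|\nu$, if $G$ is a sum of functions of single rows;*
3. *$K=4\sqrt d\,\|D\|_F\,\nu$, with no further assumption.*

*Proof.* Normalise $\mathbb E\,r(Y)^2=1$. Put $\varphi(y)=\mathbb E\,r(y+\xi)$ and $L_a(x)=\exp(\langle a,x\rangle-\|a\|^2/2)$. The Gaussian shift formula gives
$$\varphi(y+a)=\mathbb E[r(y+\xi)L_a(\xi)],\qquad \mathbb E(L_a(\xi)-1)^2=e^{\|a\|^2}-1. \tag{11}$$
For $x\in[0,1]$ we have $e^x-1\le2x$ and $e^{2x}-1\le8x$.

Let $Z'$ be an independent copy of $Z$, from which $Z^u$ and $Z^{uv}$ take their replaced rows. Write $\mathbb E'$ for expectation over $Z'$ alone. The increment $\Delta_u=G(Z^u)-G(Z)$ depends on $Z'$ only through $z_u'$. The coordinates of $z_u'$ are orthonormal in $L^2$, so Bessel's inequality gives, for scalar $f$,
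$$\big\|\mathbb E'[z_u'f(z_u')]\big\|^2\le\mathbb E'f(z_u')^2. \tag{12}$$

*Diagonal terms.* The variable $\omega_u=\|z_u\|^2-d$ is centred, has variance $2d$, and is independent of $Z^u$. Hence
$$\mathbb E[r(Y)\omega_u]=\mathbb E\big[\omega_u\{\varphi(G(Z))-\varphi(G(Z^u))\}\big]=\mathbb E\big[r(Y)\,\omega_u\,(1-L_{\Delta_u}(\xi))\big].$$
Cauchy–Schwarz and Eq. (11) give
$$|\mathbb E[r(Y)\omega_u]|\le\big(2d(e^{c_{uu}^2}-1)\big)^{1/2}\le2\sqrt d\,c_{uu}. \tag{13}$$

*Resampling two rows.* We prove case 1. For $u\ne v$, write $G(Z^{uv})=G(Z)+\Delta_u+\Delta_v+\Delta_{uv}$, so that $\|\Delta_{uv}\|\le c_{uv}$. Exchanging rows $u$ and $v$ with their copies gives
$$\mathbb E[r(Y)\langle z_u,z_v\rangle]=\mathbb E\big[\langle z_u',z_v'\rangle\,\varphi(G(Z^{uv}))\big]=\mathbb E\big[\langle z_u',z_v'\rangle\,\varphi(G(Z)+\Delta_u+\Delta_v)\big]+e_{uv}, \tag{14}$$
where, by Eq. (11),
$$e_{uv}=\mathbb E\big[r(G(Z^{uv})+\xi)\,\langle z_u',z_v'\rangle\,(1-L_{-\Delta_{uv}}(\xi))\big].$$
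The variable $G(Z^{uv})+\xi$ has the law of $Y$, and $\mathbb E\langle z_u',z_v'\rangle^2=d$. Cauchy–Schwarz therefore gives $|e_{uv}|\le\sqrt{2d}\,c_{uv}$.

*Splitting the noise.* Write $\xi=(\xi'+\xi'')/\sqrt2$ with independent standard Gaussians $\xi',\xi''$. Shifting $\xi'$ by $\sqrt2\Delta_u$ and $\xi''$ by $\sqrt2\Delta_v$ gives
$$\varphi(G(Z)+\Delta_u+\Delta_v)=\mathbb E_{\xi',\xi''}\big[r(Y)\,L_{\sqrt2\Delta_u}(\xi')\,L_{\sqrt2\Delta_v}(\xi'')\big].$$
Let $\Lambda(x)\in\mathbb R^{n\times d}$, which also depends on $Z$, have rows
$$\Lambda_u(x)=\mathbb E'\big[z_u'L_{\sqrt2\Delta_u}(x)\big]=\mathbb E'\big[z_u'(L_{\sqrt2\Delta_u}(x)-1)\big].$$
The rows $z_u'$ and $z_v'$ are independent, and $r(Y)$ does not involve $Z'$. Thus the main terms of Eq. (14), weighted by $D_{uv}$, sum to $\mathbb E[r(Y)M]$, where
$$M=\sum_{u\ne v}D_{uv}\langle\Lambda_u(\xi'),\Lambda_v(\xi'')\rangle,\qquad |M|\le\|D^\circ\|\,\|\Lambda(\xi')\|_F\,\|\Lambda(\xi'')\|_F.$$
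By Eqs. (11) and (12),
$$\mathbb E\big[\|\Lambda(\xi')\|_F^2\mid Z\big]\le\sum_u(e^{2c_{uu}^2}-1)\le8\nu^2.$$
Given $Z$, the matrices $\Lambda(\xi')$ and $\Lambda(\xi'')$ are independent and identically distributed. Hence $(\mathbb EM^2)^{1/2}\le8\|D^\circ\|\nu^2$. Adding Eq. (13) and the errors $e_{uv}$ proves case 1.

*Resampling one row.* Let $b_u=\sum_{v\ne u}D_{uv}z_v$, which does not involve $z_u$, so that $S^\circ=\sum_u\langle z_u,b_u\rangle$. Exchanging only row $u$ in the $u$-th term and using Eq. (11) gives
$$\mathbb E[r(Y)S^\circ]=\mathbb E[r(Y)M_1],\qquad M_1=\sum_u\langle\ell_u,b_u\rangle,\qquad \ell_u=\mathbb E'\big[z_u'(L_{\Delta_u}(\xi)-1)\big].$$
By Eqs. (11) and (12), $\mathbb E[\|\ell_u\|^2\mid Z]\le2c_{uu}^2$. Consequently,
$$\mathbb EM_1^2\le2\nu^2\,\mathbb E\sum_u\|b_u\|^2=2\nu^2d\,\|D^\circ\|_F^2.$$
Together with Eq. (13) and $\sum_u|D_{uu}|c_{uu}\le\|D\|_F\nu$, this proves case 3.

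*Additive maps.* In case 2, $\ell_u$ depends only on $(z_u,\xi)$. Set $\bar\ell_u=\mathbb E[\ell_u\mid\xi]$ and $\tilde\ell_u=\ell_u-\bar\ell_u$. Then
$$M_1=\sum_{u\ne v}D_{uv}\langle\bar\ell_u,z_v\rangle+\sum_{u\ne v}D_{uv}\langle\tilde\ell_u,z_v\rangle.$$
Condition on $\xi$. The first sum has second moment at most $\|D^\circ\|^2\sum_u\|\bar\ell_u\|^2$. Each term of the second sum is centred in each of its two rows separately. It is therefore orthogonal to the first sum and to every term with a different unordered pair $\{u,v\}$. The second sum thus has conditional second moment at most
$$2\sum_{u\ne v}D_{uv}^2\,\mathbb E[\|\tilde\ell_u\|^2\mid\xi]\le2\|D^\circ\|^2\sum_u\mathbb E[\|\tilde\ell_u\|^2\mid\xi],$$
because every row of $D^\circ$ has Euclidean norm at most $\|D^\circ\|$. It follows that
$$\mathbb EM_1^2\le2\|D^\circ\|^2\sum_u\mathbb E\|\ell_u\|^2\le4\|D^\circ\|^2\nu^2.$$
With Eq. (13), this proves case 2. □

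### B.2 Comparing Two Priors

*Proof of Theorem 4.1.* By Lemma A.3 it suffices to treat one step with a fixed map $G$. After dividing $G$ and its difference bounds by $\sigma$, we may assume $\sigma=1$.

*Interpolation.* For $s\in[0,1]$, let $\Sigma_s=\Sigma_0+sD\succeq\gamma I$, and let $q_s$ be the density of $P_{\Sigma_s}$. Differentiating its characteristic function gives the heat equation
$$\partial_sq_s=\frac12\sum_{u,v}\sum_{j=1}^dD_{uv}\,\partial_{uj}\partial_{vj}q_s.$$
A draw from $q_s$ can be written as $\sqrt\gamma Z+V_s$, with $V_s\sim P_{\Sigma_s-\gamma I}$ independent of $Z$. Thus $q_s(x)=\mathbb E\,\phi(x-V_s)$, where $\phi$ is the density of $\sqrt\gamma Z$. Direct differentiation shows that
$$\sum_{u,v,j}D_{uv}\,\partial_{uj}\partial_{vj}\phi(x)=\gamma^{-1}S(x/\sqrt\gamma)\,\phi(x).$$

Let $p_s$ be the density of $Y^{(s)}=G(\sqrt\gamma Z+V_s)+\xi$. It is positive everywhere. It is also continuously differentiable in $s$, since $\sup_s|\partial_sq_s|$ is integrable. The last two displays give, for bounded measurable $r$,
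$$\int r\,\partial_sp_s=\frac1{2\gamma}\,\mathbb E[r(Y^{(s)})S(Z)].$$

*Fisher information.* Given $V_s$, the map $z\mapsto G(\sqrt\gamma z+V_s)$ has the same difference bounds as $G$, and it is additive if $G$ is. Applying Lemma B.1 conditionally on $V_s$, and then Jensen's inequality, gives
$$\Big|\int r\,\partial_sp_s\Big|\le\frac K{2\gamma}\Big(\int r^2p_s\Big)^{1/2}.$$
Take $r=(\partial_sp_s/p_s)\mathbf 1\{|\partial_sp_s/p_s|\le B\}$ and let $B\to\infty$. This yields $\int(\partial_sp_s)^2/p_s\le K^2/(4\gamma^2)$. By Minkowski's inequality,
$$\mathrm H(p_0,p_1)\le\int_0^1\|\partial_s\sqrt{p_s}\|_{L^2}\,ds\le\frac K{4\gamma}.$$
The three values of $K$ give the three claims. □

### B.3 Low-Rank and Equal-Marginal Priors

For a $(k,\rho)$-prior, write $a_v=W_{vv}$. We use
$$\sum_va_v\le\rho k,\qquad \|W\|_F\le\rho\sqrt k,\qquad \|W^\circ\|\le\rho. \tag{15}$$
The last bound holds because $W$ and $\operatorname{diag}W$ both lie between $0$ and $\rho I$.

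*Proof of Theorem 3.1(a).* Apply Lemma A.1 to each $1\times1$ matrix $(a_v)$. The average total variation between the row marginals is then at most $\delta$, and also at most the alternative term in the theorem. By Lemma A.3, it remains to prove $\eta\le256h$, where $\eta$ is the Hellinger distance after one step with a fixed map $G$ of the form (3).

*Reductions.* Data processing and Lemma A.1 give
$$\eta\le\sqrt2\min\{1,\rho\sqrt{kd}\}. \tag{16}$$
So we may assume $\sigma>0$, and it suffices to prove $\eta\le256h'$ for $h'=\delta/\sigma+\rho\min\{\varepsilon,\sqrt\varepsilon\}$.

If $\sigma<2/n$, then $h'\ge n\delta/2\ge\frac12\min\{1,\rho\sqrt{kd}\}$, and Eq. (16) suffices. If $\delta=1$, then Eq. (10) with $r=2$ gives $\eta\le1/\sigma\le h'$. From now on, assume $\sigma\ge2/n$ and $\delta=\rho\sqrt d\,k/n$.

*Weak damping.* If $\rho\le1/2$, apply Theorem 4.1 with $\gamma=1/2$, $c_{uu}=2/n$ and $\nu^2=4\varepsilon$. By Eq. (15),
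$$\eta\le2\delta/\sigma+2\rho\min\{8\varepsilon,\sqrt\varepsilon\}\le16h'.$$

*Strong damping.* Let $\rho>1/2$. If $\varepsilon>1/64$, then $256h'\ge2\ge\eta$, so assume $\varepsilon\le1/64$. The set $J=\{v:a_v>1/2\}$ has at most $2\rho k\le2n\delta$ elements. Let $\bar G$ be $G$ with the terms in $J$ deleted. By Eq. (10), this deletion costs at most $\delta/\sigma$ under each prior.

Under either prior, Lemma A.2 applies to the remaining rows. Hence $X=(\bar G(N)-\mathbb E\bar G(N))/\sigma$ satisfies $\mathbb E\exp(\|X\|^2/(64\varepsilon))\le2$. Let $X'$ be an independent copy of $X$. The likelihood ratio of $X+\xi$ to $\xi$ is $\mathbb E_XL_X$, and $\mathbb E[L_a(\xi)L_b(\xi)]=e^{\langle a,b\rangle}$. This gives the usual mixture identity (Ingster & Suslina, 2003), from which
$$\chi^2(X+\xi\,\|\,\xi)=\mathbb Ee^{\langle X,X'\rangle}-1\le\sum_{j\ge2}\frac{\mathbb E\|X\|^{2j}}{j!}\le(64\varepsilon)^2\Big(\mathbb Ee^{\|X\|^2/(64\varepsilon)}-1\Big)\le(64\varepsilon)^2.$$
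Here the term $j=1$ vanishes because $X$ is centred, and we used $64\varepsilon\le1$. Under each prior, $\bar G(N)+\sigma\xi$ is therefore within Hellinger distance $64\varepsilon$ of $\mathcal N(\mathbb E\bar G(N),\sigma^2I)$.

The two means differ by at most twice the average total variation of the row marginals, hence by at most $2\delta$. By Eq. (10), the two Gaussians are within $\delta/\sigma$. The triangle inequality now gives $\eta\le3\delta/\sigma+128\varepsilon\le256h'$. □

*Proof of the upper bounds in Corollaries 4.2 and 4.3.* For Corollary 4.2, take $D=\Sigma-\operatorname{diag}\Sigma$ and $\gamma=1-\rho$. The first sum in Eq. (7) vanishes, $\|D^\circ\|\le\rho$, and $\nu^2=4\varepsilon$. The evaluation rows have equal laws, so Lemma A.3 gives Eq. (9).

For Corollary 4.3, take $D=-W$ and $\gamma=1-\rho$. Positive semidefiniteness gives $|W_{uv}|\le(a_u+a_v)/2$. In part (a) we thus have
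$$\sum_{u,v}|W_{uv}|c_{uv}\le\sum_ua_u\sum_vc_{uv}\le\frac{\Gamma\rho k}{n},\qquad \nu^2\le\frac{\Gamma^2}{n\sigma^2},$$
and Eq. (7) applies. Part (b) follows from Eqs. (8) and (15) with $\nu\le2/(\sqrt n\,\sigma)$.

Finally, if a prediction reads the evaluation rows in a set $S_v$, Lemma A.1 bounds their total variation by $\sqrt d\,\|W_{S_vS_v}\|_F\le\sqrt d\sum_{u\in S_v}a_u$. Averaging over $v$ and using Lemma A.3 proves the claim that follows Corollary 4.3. □

## C Tightness

Throughout this appendix, $\lesssim$ and $\gtrsim$ hide absolute constants only.

### C.1 A Testing Lemma and a Family of Graphs

The next lemma uses our Hellinger upper bounds to turn a gap in means into a total-variation bound of the same order.

**Lemma C.1** (From moments to total variation)**.** *Suppose the means of a real statistic $R$ under $P$ and $Q$ differ by $\Delta>0$, and $\|R-\mathbb ER\|_{L^4}\le\tau$ under both laws. Then*
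$$\mathrm{TV}(P,Q)\,\mathrm H(P,Q)\ge\tfrac1{16}\min\{1,\Delta/\tau\}^2.$$
*In particular, if $\Delta/\tau\gtrsim\min\{1,x\}$ and $\mathrm H(P,Q)\lesssim x$, then $\mathrm{TV}(P,Q)\gtrsim\min\{1,x\}$.*

*Proof.* Centre $R$ under $Q$, so that both fourth moments of $R$ are at most $(\tau+\Delta)^4$. With densities $p,q$, two applications of Cauchy–Schwarz give
$$\Delta^2\le2\,\mathrm{TV}\int R^2|p-q|\le2\,\mathrm{TV}\cdot\mathrm H\cdot\Big(2\int R^4(p+q)\Big)^{1/2}\le4\,\mathrm{TV}\cdot\mathrm H\cdot(\tau+\Delta)^2.$$
This proves the first claim. The second also uses $\mathrm H\le\sqrt2$. □

To bound $\tau$, we combine Lemma A.2 with the fact that independent centred variables satisfy
$$\Big\|\sum_iX_i\Big\|_{L^4}\le3^{1/4}\Big(\sum_i\|X_i\|_{L^4}^2\Big)^{1/2}, \tag{17}$$
which follows by expanding the fourth power.

**Graph Construction.** Let $m$ be even with $6\le m\le n/k$. A *block* consists of two cliques of size $m/2$ joined by a perfect matching. It is the Cartesian product of $K_{m/2}$ and $K_2$, and it is regular of degree $m/2$. Its normalised Laplacian has eigenvalues $0$, $4/m$, $1$ and $1+4/m$. The eigenvalue $4/m<1$ is simple, with eigenvector $\pm m^{-1/2}$ on the two cliques.

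Take $k$ disjoint blocks and $n-km$ isolated nodes. Isolated nodes have eigenvalue $0$ or $1$ according to convention, so the $k$ retained modes are exactly these block eigenvectors. Choose $\beta$ so that every $w_i=\rho$. Learners and decoders may undo the fixed signs of the eigenvectors, which leaves isotropic noise unchanged. We may therefore assume that blocks and channels are independent, each with covariance
$$I_m-\frac\rho m\mathbf 1\mathbf 1^\top.$$
Lemma A.2 applies under both priors. The largest admissible block size, denoted $m_*$, satisfies $2n/3\le km_*\le n$.

**Two Visible Effects.** Theorem 1.1 of Devroye et al. (2018) gives $\mathrm{TV}(\mathcal N(0,(1-a)I_d),\mathcal N(0,I_d))\ge\frac1{100}\min\{1,a\sqrt d\}$ for $0<a<1$. Hence some $f:\mathbb R^d\to\{0,1\}$ satisfies, at every block node,
$$\mathbb E_\Sigma f(\boldsymbol n_v)-\mathbb E_If(\boldsymbol n_v)\ge\tfrac1{100}\min\{1,\rho\sqrt d/m\}. \tag{18}$$

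Next, let $X$ be the sum of the signs of one channel over one block. It is centred under both priors. Under $P_\Sigma$, two distinct entries have correlation $-\rho/(m-\rho)$. Sheppard's formula states that the signs of centred jointly Gaussian variables with correlation $r$ have correlation $\frac2\pi\arcsin r$. It gives
$$\mathbb E_IX^2-\mathbb E_\Sigma X^2=m(m-1)\frac2\pi\arcsin\frac\rho{m-\rho}\ge\frac2\pi(m-1)\rho\ge\frac{\rho m}2. \tag{19}$$

### C.2 Attaining the Rates

*Proof of Theorem 3.1(b).* We give one construction for each source of error.

*Frozen weights.* Take $m=m_*$, ignore the transcript, and output $f(\boldsymbol n_v)$. By Eq. (18), the average total variation is at least
$$\frac{km_*}{100n}\min\Big\{1,\frac{\rho\sqrt d}{m_*}\Big\}\gtrsim\delta. \tag{20}$$
This settles $T=0$, so let $T\ge1$. The next two learners use the same map at every step, so their observations are independent across steps.

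*The scale channel.* Take $p=1$, with $g_{t,v}=f$ on block nodes and zero elsewhere. Let $R=\sum_tY_t$. By Eqs. (17) and (18) and Lemma A.2,
$$\Delta\gtrsim\frac Tn\min\{km,\rho k\sqrt d\},\qquad \tau\lesssim\sqrt T\Big(\sigma+\frac{\sqrt{km}}n\Big),\qquad \frac\Delta\tau\gtrsim\sqrt T\,\frac{\min\{km,\rho k\sqrt d\}}{n\sigma+\sqrt{km}}.$$
Choose $m$ according to the noise level.

- If $n^2\sigma^2\le6k$, take $m=6$. The last fraction is $\gtrsim\min\{1,\rho\sqrt{kd}\}$.
- If $6k<n^2\sigma^2\le km_*$, take the largest even $m$ with $km\le n^2\sigma^2$. Then $km\ge\frac34n^2\sigma^2$, and the fraction is $\gtrsim\min\{n\sigma,\rho k\sqrt d/(n\sigma)\}\ge\min\{1,\delta/\sigma\}$.
- If $n^2\sigma^2>km_*$, take $m=m_*$. The fraction is $\gtrsim\delta/\sigma$.

In all three cases,
$$\Delta/\tau\gtrsim\sqrt T\min\{1,\ \rho\sqrt{kd},\ \delta/\sigma\}. \tag{21}$$

*The shape channel.* Take $m=m_*$ and integers $1\le k'\le k$ and $1\le d'\le d$, and set $p=k'd'$. Form $k'$ disjoint groups of $\lfloor k/k'\rfloor$ blocks. Each group has $n'$ nodes, where $n/(3k')\le n'\le n/k'$. Index an orthonormal basis $(e_{ij})$ of $\mathbb R^p$ by $i\le k'$ and $j\le d'$. For $v$ in group $i$, define the unit vector
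$$g_{t,v}(\boldsymbol n_v)=\frac1{\sqrt{d'}}\sum_{j\le d'}\operatorname{sign}(N_{vj})\,e_{ij},$$
and set $g_{t,v}=0$ at all other nodes.

Under either prior, the $Tp$ observed coordinates are independent and centred. By Lemma A.2, each has $L^8$ norm $\lesssim\sigma+(np)^{-1/2}$. By Eq. (19), the variance of each is smaller under $P_\Sigma$ than under $P_I$ by at least $\rho n'/(2n^2d')\ge\rho/(6np)$. For $R=\sum_t\|Y_t\|^2$, Eq. (17) therefore gives
$$\Delta\ge\frac{T\rho}{6n},\qquad \tau\lesssim\sqrt{Tp}\Big(\sigma^2+\frac1{np}\Big),\qquad \frac\Delta\tau\gtrsim\frac{\rho\sqrt{Tp}}{1+p/\varepsilon}. \tag{22}$$

If $\varepsilon\le1$, choose $p=1$. If $\varepsilon>1$, put $x=\min\{\varepsilon,kd\}$. Take $(k',d')=(\lfloor x\rfloor,1)$ when $x\le k$, and $(k',d')=(k,\lfloor x/k\rfloor)$ otherwise, so that $x/2\le p\le x$. In both ranges of $\varepsilon$,
$$\Delta/\tau\gtrsim\sqrt T\,\rho\min\{\varepsilon,\ \sqrt\varepsilon,\ \sqrt{kd}\}. \tag{23}$$

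*Combining the channels.* By Eqs. (21) and (23), one of the two learners has
$$\Delta/\tau\gtrsim\sqrt T\min\{1,h\}\ge\min\{1,\sqrt Th\}.$$
Its transcript laws obey Eq. (4), so Lemma C.1 gives $\mathrm{TV}(\Pi_\Sigma,\Pi_I)\gtrsim\min\{1,\sqrt Th\}$. Let every node output the indicator of a transcript event that attains this distance. The better of this construction and Eq. (20) proves Eq. (6). □

*Proof of the lower bound in Corollary 4.2.* We may assume $T\ge1$. Use the shape learner with $k=p=1$. It reads only signs, so $\Pi_{\operatorname{diag}\Sigma}=\Pi_I$. Since $\varepsilon\le1$, Eq. (22) gives $\Delta/\tau\gtrsim\rho\sqrt T\varepsilon$. Since $\sigma\ge n^{-1/2}\ge2/n$, Eq. (9) gives $\mathrm H\le16\rho\sqrt T\varepsilon$. Apply Lemma C.1, and let every node output an optimal test of the transcript. □

*Proof of the lower bound in Corollary 4.3(b).* Again assume $T\ge1$. Take $m=m_*$, and let $X_1,\dots,X_k$ be the sign sums of the blocks. Define
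$$\psi(x)=\frac{\min\{x^2,25m\}}{10\sqrt m},\qquad G_t(N)=\frac1n\sum_{i=1}^k\psi(X_i).$$
The function $\psi$ is $1$-Lipschitz with values in $[0,\frac52\sqrt m]$, so we may take $c_{uu}=2/n\le\sigma$.

Under isotropic noise, $\mathbb EX_i^2=m$ and $\mathbb EX_i^4\le3m^2$. Since $\min\{x^2,25m\}\ge x^2-x^4/(25m)$, we get $\mathbb E_I\min\{X_i^2,25m\}\ge22m/25$. By Eq. (19) with $\rho=1/2$, the same expectation under $P_\Sigma$ is at most $3m/4$. The means of $\psi(X_i)$ thus differ by $\gtrsim\sqrt m$.

For $R=\sum_tY_t$, independence of the blocks and Eq. (17) give
$$\Delta\gtrsim\frac{Tk\sqrt m}{n}\gtrsim T\sqrt{\frac kn},\qquad \tau\lesssim\sqrt T\Big(\sigma+\frac{\sqrt{km}}n\Big)\lesssim\sqrt T\,\sigma.$$
Lemma C.1, together with the upper bound of Corollary 4.3(b), completes the proof. □
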